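\documentclass[letterpaper,10pt,onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\LARGE\textbf{Exact Convergence of Sampled CLF-QCQP Controllers:\\ A Sharp Factor-of-Two Margin for Multi-Output Systems Under Load}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imposing the decrease of a Control Lyapunov Function (CLF) over an Euler step of length $\tau$ turns the minimum-effort quadratic program (QP) into a quadratically constrained quadratic program (QCQP). When a nonzero input is needed to hold the target state, existing theory gives the sampled implementations of both controllers the same guarantee, practical stability. We show that they behave differently. For feedback linearizable systems with exponentially stable zero-dynamics and small $\tau$, the QCQP makes the exact sampled-data system locally exponentially stable for all hold times up to $\rho\tau$, for any fixed $\rho<2$. With a nonzero holding input and at least two outputs, the factor two is sharp: at any fixed larger ratio, the origin is unstable for every small sample period $h$. If such a system is also analytic, then from almost every nearby initial state the QP leaves an error of order exactly $h$, and its input oscillates forever with amplitude at least of order $\sqrt h$. The same holds for the QCQP beyond the threshold when there are no zero-dynamics.
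\end{abstract}

\section{Introduction}
\label{sec:intro}
A controller that solves an optimization problem runs on a computer, and each input it computes is held until the next one is ready. Whether such a loop settles or keeps oscillating cannot always be read from its continuous time model. We study this question for controllers that minimize effort subject to the decrease of a Control Lyapunov Function (CLF). Our main interest is in systems under load, meaning that a nonzero input is needed to stay at the target, as for a robot supporting its own weight.

Pointwise minimum-norm control \cite{freeman} and its formulation as a quadratic program (CLF-QP) \cite{ames,galloway} are standard for feedback linearizable systems. Sampled implementations are known to chatter, and remedies include reformulating the program \cite{reher} and varying the decay rate \cite{lessard}. Taylor, Dorobantu, Yue, Tabuada, and Ames \cite{taylor} instead require the CLF to decrease over one step of the Euler model, which gives a quadratically constrained quadratic program (CLF-QCQP). Using the framework of \cite{ntk,nt}, they prove practical stability, and they give a simulation in which the CLF-QCQP succeeds and the CLF-QP fails. Practical stability, however, also holds for the sampled CLF-QP. This leaves open whether the CLF-QCQP converges, whether its quadratic term has any provable benefit at fast sampling, and how closely the period used in the program must match the true one.

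The strongest general results we know for going beyond practical stability are those of Vallarella, Cardone, and Haimovich \cite[Thms.~3.5 and 3.9]{vch} and Vallarella and Haimovich \cite[Thm.~3.5]{vh}. They transfer exponential stability to the exact model from a Runge--Kutta or continuous time model, provided the closed-loop vector field has a Lipschitz constant independent of the period. Under load, the CLF-QP is discontinuous at the target, and the Lipschitz constant of the CLF-QCQP grows at least like the reciprocal of the period. The error of the Euler model can then be as large as the decrease it certifies. Gains of this size are known to be able to invalidate an Euler-based design \cite{ntk}.

This work has two main contributions, both for feedback linearizable systems with locally exponentially stable zero-dynamics and sufficiently short periods. We distinguish the design period $\tau$ in the program from the actual hold time $h$, so that the CLF-QP is the case $\tau=0$. First, in Section~\ref{sec:stab}, we prove that the CLF-QCQP is locally exponentially stabilizing for arbitrary varying hold times $h\le\rho\tau$ with $\rho<2$. The overshoot and the region of attraction do not depend on $\tau$, and any rate below the certified one is attained. Second, in Section~\ref{sec:loss}, we prove that the factor two is sharp for every loaded system with at least two outputs. If such a system is analytic, almost every nearby trajectory of the CLF-QP keeps an error of order exactly $h$ and an oscillating input. For analytic systems without zero-dynamics, the same is true at every fixed ratio $h/\tau>2$. Section~\ref{sec:examples} shows that convergence relies on minimizing the cost, since the constraint alone does not imply it.

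Our results have a precedent in sliding mode control, where explicit discretization produces periodic orbits \cite{galias} and implicit discretization removes numerical chatter \cite{acary,huber}. The optimality conditions of the CLF-QCQP are implicit in the same sense, and the range $0<h/\tau<2$ parallels the classical range for relaxed projections \cite{bauschke}. Here, however, the set being projected on depends on the state and collapses at the target, and the model used for prediction is inexact.

\section{Preliminaries}
\label{sec:prelim}
We consider a feedback linearizable system in the usual normal form \cite{isidori}:
\begin{equation}\label{eq:normal}
\dot\eta=A\eta+B\big(\hat b(\xi)+\hat G(\xi)u\big),\qquad \dot z=q(\xi),
\end{equation}
with state $\xi=(\eta,z)\in\R^\gamma\times\R^{n-\gamma}$ and input $u\in\R^m$. The following assumptions hold throughout. The pair $(A,B)$ is controllable, and $B\in\R^{\gamma\times k}$ and $\hat G(\xi)\in\R^{k\times m}$ have rank $k$, the number of outputs. The functions $\hat b$, $\hat G$, and $q$ are $C^2$ near the origin. The origin is a locally exponentially stable equilibrium of the zero-dynamics $\dot z=q(0,z)$, which are absent if $\gamma=n$. We write $|\cdot|$ for the Euclidean norm and $\dagger$ for the pseudoinverse.

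\begin{definition}[\textit{Holding Input}]
The \textit{holding input} is $u^*=-\hat G(0)^\dagger\hat b(0)$. The system is \textit{loaded} if $u^*\neq0$.
\end{definition}

As in \cite{taylor}, choose $K$ with $A_{\rm cl}=A-BK$ Hurwitz, and positive definite $P$ and $Q$ with $A_{\rm cl}^\top P+PA_{\rm cl}=-Q$. Set $V(\eta)=\eta^\top P\eta$ and $W(\eta)=c\lambda_{\min}(Q)|\eta|^2$, where $c\in(0,1)$.

\begin{definition}[\textit{Controller with Design Period $\tau$}]
For $\tau\ge0$, with $\dot\eta$ given by \eqref{eq:normal}, define:
\begin{equation}\label{eq:qcqp}
\mathbf k_\tau(\xi)=\argmin_{u\in\R^m}|u|^2\quad\text{s.t.}\quad 2\eta^\top P\dot\eta+\tau\,\dot\eta^\top P\dot\eta\le-W(\eta).
\end{equation}
\end{definition}

For $\tau>0$ the constraint is $V(\eta+\tau\dot\eta)-V(\eta)\le-\tau W(\eta)$, and $\mathbf k_\tau$ is the CLF-QCQP of \cite{taylor}. For $\tau=0$ it is the CLF-QP. In that case we also allow $c=1$, the value used in \cite{taylor}.

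We now pass to coordinates in which the CLF is Euclidean. A QR factorization of $P^{1/2}B$ gives a linear change of $\eta$ after which $V=|\eta|^2$ and the range of $B$ consists of the last $k$ coordinates. Writing $\eta=(\zeta,s)$ with $s\in\R^k$, the system becomes:
\begin{equation}\label{eq:sys}
\dot\zeta=L\eta,\qquad \dot s=v\triangleq b(\xi)+G(\xi)u,\qquad \dot z=q(\xi).
\end{equation}
Here $L$ is constant, $G$ has rank $k$, and $u^*=-G(0)^\dagger b(0)$. We keep the name $W$ for the transformed positive definite quadratic form.

Since $\partial_zq(0)$ is Hurwitz, a linear change of $z$ makes its symmetric part negative definite. Multiplying $z$ by a small number then makes $\partial_\eta q(0)$ as small as desired. We may therefore fix $\lambda_*>0$ and a closed ball $N_0$ about the origin, inside the open set on which the standing assumptions hold, such that:
\begin{equation}\label{eq:rate}
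2z\cdot q(\xi)-W(\eta)\le-2\lambda_*|\xi|^2\qquad\text{for all }\xi\in N_0.
\end{equation}
Let $N$ be the concentric open ball with one quarter of the radius. All results are stated in these coordinates.

\begin{remark}
If $\gamma=n$, we may take $\lambda_*=c\lambda_{\min}(Q)/(2\lambda_{\max}(P))$, the rate certified by the CLF. If in addition the smoothness and rank assumptions hold on $\R^n$, then $N_0$ can be any ball about the origin, and Theorems~\ref{thm:bound} and~\ref{thm:exp} are semiglobal.
\end{remark}

The symbols $C$ and $\nu$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, do not depend on the state, on $\tau$, or on the hold times. They may depend on the system, the design, and the ratios and rates fixed in each statement.

\section{Sampled-Data Control}
\label{sec:sampled}
Let $0=t_0<t_1<\cdots$ be sample times tending to infinity, with hold times $h_j=t_{j+1}-t_j$. With $\xi_j=\xi(t_j)$, the applied input is:
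\begin{equation*}
u(t)=u_j\triangleq\mathbf k_\tau(\xi_j),\qquad t\in[t_j,t_{j+1}).
\end{equation*}
The controller does not know $h_j$. When considering one step, we drop the index and mark values at the next sample time with a subscript $+$.

Define the quadratic form $a(\eta)=-W(\eta)-2\zeta\cdot L\eta-\tau|L\eta|^2$. The constraint in \eqref{eq:qcqp} reads:
\begin{equation}\label{eq:con}
2s\cdot v+\tau|v|^2\le a(\eta).
\end{equation}
For $\tau>0$ this says that $|p|\le r$, where:
\begin{equation*}
p=s+\tau v,\qquad r=\sqrt{|s|^2+\tau a(\eta)}.
\end{equation*}
We also set $M=(GG^\top)^{-1}$, $\ell=Mb$, and $\ell_0=\ell(0)$. From now on, $u$, $v$, and $p$ denote values at the minimizer. The first lemma collects the consequences of optimality. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:opt}
There is $\kappa\ge0$, positive if $c<1$, such that the following hold for small $\tau\ge0$ and all $\xi\in N_0$. The minimizer exists and is unique, $u=G^\dagger(v-b)$, and $|u|+|v|\le C$. If $u^*=0$, then $|v|\le C|\xi|$. The number $r$ is well defined, and:
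\begin{equation}\label{eq:r}
\sqrt{\kappa\tau}\,|\eta|\le r,\qquad |s|-C\tau|\eta|\le r\le|s|+C\sqrt\tau\,|\eta|,\qquad \tau|v|\le Cr.
\end{equation}
If $\eta\ne0$ or $\tau=0$, there is $\mu\ge0$ such that:
\begin{equation}\label{eq:kkt}
\ell-Mv=\mu p,
\end{equation}
with equality in \eqref{eq:con} if $\mu>0$. In the remaining case $v=0$, and we set $\mu=0$. In all cases:
\begin{equation}\label{eq:tilt}
\ell_0\cdot v\ge\nu\big(|v|^2+\kappa\mu|\eta|^2\big)-C|\xi|.
\end{equation}
\end{lemma}

Inequality \eqref{eq:tilt} says that near the target, fast motion must make progress in the fixed direction $\ell_0$. This is the information that the cost adds to the constraint.

Let $f=(L\eta,v,q)$ denote the right side of \eqref{eq:sys}, so that $|f|\le C(|v|+|\xi|)$. For small $h$, the exact step from $\xi\in N_0$ satisfies:
\begin{equation}\label{eq:step}
\xi_+=\xi+hf+E,\qquad |E|\le Ch^2(|v|+|\xi|),\qquad |\Delta E|\le Ch^2(|\Delta v|+|\Delta\xi|),
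\end{equation}
where $\Delta$ denotes the difference between the values at two states. The first bound is Gr\"onwall's inequality. For the second, the variational equation shows that $E$ has derivative $O(h^2)$ as a function of $(\xi,u)$, and $u=G^\dagger(v-b)$ is Lipschitz in $(\xi,v)$.

For a loaded system we have $\ell_0\neq0$, and we write:
\begin{equation*}
e=\ell_0/|\ell_0|,\qquad \Pi=I-ee^\top,\qquad \sigma=e\cdot s,\qquad w=\Pi s,\qquad y=(\zeta,z).
\end{equation*}
Fix $\delta_0>0$ such that $|\ell-Mv|\ge|\ell_0|/2$ whenever $|\xi|,|v|\le\delta_0$. On that set the unit vector $\mathbf n(\xi,v)=(\ell-Mv)/|\ell-Mv|$ is Lipschitz, with $\mathbf n(0,0)=e$. By Lemma~\ref{lem:opt}:
\begin{equation}\label{eq:implicit}
s+\tau v=r\,\mathbf n(\xi,v)\qquad\text{whenever }|\xi|,|v|\le\delta_0.
\end{equation}
In this situation the constraint is active and $\mu r\ge|\ell_0|/2$, except when $\eta=0$ and $\tau>0$, where both sides of \eqref{eq:implicit} vanish. The controller thus places the predicted value of $s$ close to the ray spanned by $e$.

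\begin{remark}
For a loaded system and small $\tau>0$, we have $\mathbf k_\tau(0)=u^*$, while $\mathbf k_\tau=0$ at the state with $s=-\tau b(0)$ and $y=0$. Any Lipschitz constant of $\mathbf k_\tau$, or of $v$, is therefore at least $\nu/\tau$. This is why the criteria of \cite{vch,vh} cited above do not apply.
\end{remark}

\section{Stabilization}
\label{sec:stab}
Our certificate is the square root of the Lyapunov function, tilted by a linear term in the direction of the load.

\begin{lemma}\label{lem:U}
For small $\tau\ge0$, small $h>0$, and all $\xi\in N_0$:
\begin{align}
|\xi_+|^2&\le(1-2\lambda_*h+Ch^2)|\xi|^2+Ch^2|v|^2,\label{eq:B}\\
\ell_0\cdot(s_+-s)&\ge\nu h\big(|v|^2+\kappa\mu|\eta|^2\big)-Ch|\xi|-Ch^2|v|.\label{eq:T}
\end{align}
For each $\lambda\in(0,\lambda_*)$ there is $\varepsilon>0$ such that $U(\xi)=|\xi|-\varepsilon\,\ell_0\cdot s$ satisfies $\frac12|\xi|\le U\le\frac32|\xi|$ and, for small $\tau$ and $h$ and all $\xi\in N_0\setminus\{0\}$:
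\begin{equation}\label{eq:U}
U_+\le(1-\lambda h)U-\nu h\big(|v|^2+\kappa\mu|\eta|^2\big)+Ch^2\frac{|v|^2}{|\xi|}.
\end{equation}
\end{lemma}

On its own, \eqref{eq:B} bounds the residual error by $O(\sqrt h)$. The tilt improves this to $O(h)$, with no relation required between $\tau$ and $h$.

\begin{theorem}\label{thm:bound}
For each $\lambda\in(0,\lambda_*)$ there are $h^*,C>0$ such that if $0\le\tau\le h^*$, $h_j\le\bar h\le h^*$ for all $j$, and $\xi_0\in N$, then all samples lie in $N_0$ and:
\begin{equation}\label{eq:bound}
|\xi_j|\le\max\big\{3\exp(-\lambda t_j)|\xi_0|,\;C\bar h\big\}.
\end{equation}
If $u^*=0$, the term $C\bar h$ can be omitted.
\end{theorem}

\begin{proof}
If $|\xi_j|\ge C\bar h/\nu$, with the constants of \eqref{eq:U}, then $U(\xi_{j+1})\le\exp(-\lambda h_j)U(\xi_j)$. Otherwise \eqref{eq:step} and the boundedness of $v$ give $U(\xi_{j+1})\le C'\bar h$. By induction:
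\begin{equation*}
U(\xi_j)\le\max\{\exp(-\lambda t_j)U(\xi_0),\,C'\bar h\}.
\end{equation*}
This gives \eqref{eq:bound}, which for small $h^*$ keeps the samples in $N_0$ and lets the induction continue. If $u^*=0$, then $|v|\le C|\xi|$, and \eqref{eq:B} gives $|\xi_+|\le\exp(-\lambda h)|\xi|$.
\end{proof}

In particular, the CLF-QP is practically stable. Without a load, both controllers converge exponentially at fast sampling, as one expects from \cite{vh}. This covers the system simulated in \cite{taylor}. It also covers any system after the cost is changed to $|u-u^*|^2$, although the controller then no longer minimizes effort.

With a load, the last term of \eqref{eq:U} must be controlled at distances $O(\tau)$ from the origin. We do so using the following measure of the distance from $s$ to the ray in \eqref{eq:implicit}.

\begin{definition}[\textit{Misalignment}]
For a loaded system, the \textit{misalignment} is $D(\xi)=|w|+\max\{-\sigma,0\}$. It satisfies $D\le2|\xi|$.
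\end{definition}

\begin{lemma}\label{lem:align}
Let the system be loaded. Fix $R>0$ and $\rho>0$, with $\rho<2$ if $k\ge2$. There are $\delta>0$ and $\nu_1\in(0,1/\rho]$ such that for small $\tau>0$, all $|\xi|\le R\tau$, and all $x\triangleq h/\tau\in(0,\rho]$:
\begin{equation}\label{eq:Dv}
D\le C\tau(|v|+|\xi|).
\end{equation}
If also $D\le\delta\tau$, then:
\begin{align}
D_+&\le(1-\nu_1x)D+Ch|\xi|,\label{eq:Dplus}\\
|v|^2&\le C\big(D^2/\tau^2+|\xi|^2+\mu|\eta|^3/\sqrt\tau\big).\label{eq:vD}
\end{align}
\end{lemma}

We can now prove the first main result. The nominal implementation of \cite{taylor} is the case $h_j=\tau$.

\begin{theorem}\label{thm:exp}
Fix $\lambda\in(0,\lambda_*)$ and $\rho>0$. If the system is loaded and $k\ge2$, assume $\rho<2$. There are $\tau^*,C>0$ such that for all $\tau\in(0,\tau^*]$, all sample times with $h_j\le\rho\tau$, all $\xi_0\in N$, and all $t\ge0$:
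\begin{equation*}
|\xi(t)|\le C\exp(-\lambda t)|\xi_0|,\qquad |u(t)-u^*|\le\frac C\tau\exp(-\lambda t)|\xi_0|.
\end{equation*}
\end{theorem}

\begin{proof}
By \eqref{eq:r}, $|v_j|\le C|\xi_j|/\tau$. Hence $|u_j-u^*|\le C|\xi_j|/\tau$, and \eqref{eq:step} gives $|\xi(t)|\le C|\xi_j|$ on $[t_j,t_{j+1}]$. It thus suffices to bound the samples. Theorem~\ref{thm:bound} does this if $u^*=0$, so assume the system is loaded. Applying that theorem with $\bar h=\rho\tau$ gives an $R>0$, independent of $\tau$, with:
\begin{equation}\label{eq:outer}
|\xi_j|\le\max\{3\exp(-\lambda t_j)|\xi_0|,\,R\tau\}.
\end{equation}
Let $T\ge0$ be the least time with $3\exp(-\lambda T)|\xi_0|\le R\tau$, and take $\delta$ and $\nu_1$ from Lemma~\ref{lem:align}.

First, consider a step from a state with $|\xi|\le R\tau$ and $D\le\delta\tau$. The right side of \eqref{eq:Dplus} is a convex combination of $D$ and $C\tau|\xi|/\nu_1$. For small $\tau$, this gives:
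\begin{equation}\label{eq:D2}
D_+\le\delta\tau,\qquad D_+^2\le(1-\nu_1x)D^2+Ch\tau|\xi|^2.
\end{equation}
Choose $\lambda<\lambda_1<\lambda_2<\lambda_*$, and take $U$ from Lemma~\ref{lem:U} with rate $\lambda_2$. For $\xi\ne0$, \eqref{eq:vD} and $h\le\rho\tau$ give:
\begin{equation*}
h^2\frac{|v|^2}{|\xi|}\le Cx\frac{D^2}{|\xi|}+Ch^2|\xi|+Ch\sqrt\tau\,\mu|\eta|^2.
\end{equation*}
Insert this in \eqref{eq:U}. For small $\tau$, the last term is absorbed by $-\nu h\kappa\mu|\eta|^2$, and the middle term by lowering the rate to $\lambda_1$. Thus $U_+\le(1-\lambda_1h)U+CxD^2/|\xi|$. Since $U$ and $D$ are at most $2|\xi|$, squaring yields:
\begin{equation}\label{eq:U2}
U_+^2\le(1-\lambda_1h)^2U^2+C_1xD^2,
\end{equation}
for a constant $C_1$. This also holds at the equilibrium $\xi=0$. Define $\Lambda=U^2+(2C_1/\nu_1)D^2$, which lies between $|\xi|^2/4$ and $C|\xi|^2$. Combining \eqref{eq:D2} and \eqref{eq:U2}, for small $\tau$:
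\begin{equation*}
\Lambda_+\le\big((1-\lambda_1h)^2+Ch\tau\big)U^2+\frac{2C_1}{\nu_1}\Big(1-\frac{\nu_1h}{2\tau}\Big)D^2\le\exp(-2\lambda h)\Lambda.
\end{equation*}
By \eqref{eq:outer} and \eqref{eq:D2}, this step can be iterated from any index $i$ with $t_i\ge T$ and $D(\xi_i)\le\delta\tau$. For such an index:
\begin{equation}\label{eq:inner}
|\xi_j|\le C\exp(-\lambda(t_j-t_i))|\xi_i|\qquad\text{for all }j\ge i.
\end{equation}

Second, we find such an index with $t_i\le T+1$. Sum \eqref{eq:T} over the indices with $t_j\in[T,T+1]$, whose hold times add up to between $1/2$ and $2$. The left side telescopes and every state involved has norm at most $R\tau$, so $\sum h_j|v_j|^2\le C\tau$. One of these indices therefore has $|v_i|\le C\sqrt\tau$. By \eqref{eq:Dv}, $D(\xi_i)\le C\tau^{3/2}\le\delta\tau$.

Third, we join the estimates. If $|\xi_0|\le\tau\min\{\delta/2,R/3\}$, then $T=0$ and \eqref{eq:inner} holds with $i=0$. Otherwise the definition of $T$ gives $\tau\le C\exp(-\lambda T)|\xi_0|$. Then \eqref{eq:outer} implies $|\xi_j|\le C\exp(-\lambda t_j)|\xi_0|$ for $t_j\le T+1$, and \eqref{eq:inner} extends this bound to all $j$.
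\end{proof}

Under periodic sampling, Theorem~\ref{thm:exp} implies $\sum_j|u_{j+1}-u_j|<\infty$. It also gives a rule for irregular sampling: for short periods, it is enough to take $\tau$ equal to a fixed fraction, larger than one half, of the longest hold time.

\section{Loss of Convergence}
\label{sec:loss}
In this section the system is loaded, $k\ge2$, sampling is periodic with period $h$, and $\tau=\theta h$ for a fixed $\theta\in[0,1/2)$. The CLF-QP is $\theta=0$. Let $F$ be the exact closed-loop map $\xi\mapsto\xi_+$. The component $w$, which contracted in Lemma~\ref{lem:align}, now expands.

\begin{lemma}\label{lem:cone}
There is $\delta>0$ such that the following hold for small $h$, with $\mathcal B=\{\xi:|\xi|\le\delta h\}$.
\begin{enumerate}
\item[(i)] Every neighborhood of the origin contains a state whose orbit under $F$ leaves $\mathcal B$.
\item[(ii)] If $\theta=0$ or $\gamma=n$, there is a Lebesgue null set $\Gamma$ that is visited by every orbit that eventually remains in $\mathcal B$.
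\end{enumerate}
\end{lemma}

To use this, we must rule out that $F$ sends a set of positive measure into $\Gamma$.

\begin{lemma}\label{lem:nonsing}
Suppose $b$, $G$, and $q$ are real analytic. There is a neighborhood $N_1\subset N_0$ of the origin such that, for all small $h$, the set $N_1\cap F^{-1}(X)$ is null whenever $X$ is null.
\end{lemma}

The proof of Lemma~\ref{lem:cone} uses invariant cones, a standard device in stable manifold theory. Pulling back a null local stable set is the argument used to show that gradient descent avoids saddle points \cite{lee}. The stable manifold theorem itself is unavailable here, because $F$ is not differentiable at the origin, and for $\theta=0$ it is not even continuous there.

\begin{theorem}\label{thm:loss}
Let the system be loaded with $k\ge2$, fix $\theta\in[0,1/2)$, and let $h_j=h$ and $\tau=\theta h$. For all small $h$, the origin is not Lyapunov stable.

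Suppose in addition that $b$, $G$, and $q$ are real analytic, and that $\theta=0$ or $\gamma=n$. Then there are $\delta,\nu,C>0$ and a neighborhood $N'$ of the origin such that, for each small $h$ and almost every $\xi_0\in N'$:
\begin{equation}\label{eq:floor}
\delta h\le\limsup_{j\to\infty}|\xi_j|\le Ch,\qquad \limsup_{i,j\to\infty}|u_i-u_j|\ge\nu\sqrt h.
\end{equation}
In particular, the input has infinite total variation along these trajectories.
\end{theorem}

\begin{proof}
Instability is Lemma~\ref{lem:cone}(i). Theorem~\ref{thm:bound} gives the upper bound in \eqref{eq:floor}, as well as a ball $N'\subseteq N$ whose orbits stay in $N_1$ for all small $h$. If $\limsup|\xi_j|<\delta h$, then Lemma~\ref{lem:cone}(ii) gives $\xi_0\in\bigcup_{j}F^{-j}(\Gamma)$. By Lemma~\ref{lem:nonsing}, this union meets $N'$ in a null set. This proves the bounds on the state.

Consider an orbit satisfying those bounds. By \eqref{eq:B}, for small $h$:
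\begin{equation*}
\delta^2h^2\le\limsup|\xi_j|^2\le Ch\limsup|v_j|^2,
\end{equation*}
so $\limsup|v_j|\ge\nu\sqrt h$. On the other hand, \eqref{eq:step} gives $s_{j+1}-s_j=hv_j+O(h^2)$, and $s_j$ is bounded. Hence:
\begin{equation*}
\limsup_{J\to\infty}\Big|\frac1J\sum_{j<J}v_j\Big|\le Ch.
\end{equation*}
It follows that $\limsup_{i,j}|v_i-v_j|\ge\nu\sqrt h-Ch$. Since $v_j=b(0)+G(0)u_j+O(h)$ for large $j$, the bound on the input follows.
\end{proof}

\begin{remark}
Summing \eqref{eq:T} and using $|u-u^*|\le C(|v|+|\xi|)$ shows that the long-run root mean square of $u_j-u^*$ is at most $C\sqrt h$ on every orbit from $N$. The first example below has amplitude of order exactly $\sqrt h$.
\end{remark}

\section{Examples}
\label{sec:examples}
The threshold can be seen in closed form for $\dot s=(1,0)+u$ on $\R^2$, with $K=P=I$, $Q=2I$, and $c=1/2$. Here the Euler model is exact and $a=-|s|^2$. For $0\le2\tau<h<1$, let $d=\sqrt{4(h-\tau)-h^2}$ and consider:
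\begin{equation*}
s^{\pm}=\frac{h-2\tau}{2}\Big(1,\pm\frac hd\Big),\qquad v^\pm=\Big(0,\mp\frac{h-2\tau}{d}\Big),\qquad \mu=\frac2{h-2\tau}.
\end{equation*}
These satisfy \eqref{eq:kkt} and give equality in \eqref{eq:con}, so $v^\pm$ is optimal at $s^\pm$. Since $s^\pm+hv^\pm=s^\mp$, they form an orbit of period two. For the CLF-QP and small $h$, the orbit lies at distance about $h/2$ from the target, and the second input alternates between about $\pm\sqrt h/2$. The orbit shrinks to the origin as $\tau$ increases to $h/2$.

The practical stability result of \cite{taylor} uses the decrease constraint and boundedness of the input, but not optimality. The second example shows that Theorem~\ref{thm:exp} cannot be obtained this way. Take $\dot\eta_1=\eta_2$ and $\dot\eta_2=u$ in the original coordinates, with $h=\tau$ and the parameters $K=[\,1/2\;\;\sqrt3/2\,]$, $Q=I$, and $c=1/2$ of \cite{taylor}. With $\psi=\eta_2+\eta_1/\sqrt3$, we have $V=\sqrt3\,\psi^2+2\eta_1^2/\sqrt3$. The feedback:
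\begin{equation}\label{eq:bad}
u=-\frac2h\psi+\frac23\eta_1-\frac1{2\sqrt3}\eta_2,
\end{equation}
satisfies the constraint for small $h$, because:
\begin{equation*}
V(\eta+h\dot\eta)-V(\eta)+hW(\eta)=-h\Big(\frac23\eta_1^2+\frac12\psi^2\Big)+O(h^2|\eta|^2).
\end{equation*}
For $u=-k_1\eta_1-k_2\eta_2$, the characteristic polynomial of the exact closed loop takes the value $4-2hk_2$ at $-1$. For \eqref{eq:bad} this is $-h/\sqrt3<0$, so there is an eigenvalue below $-1$. Use \eqref{eq:bad} for $|\eta|\le h$ and $-K\eta$ elsewhere. The resulting controllers are feasible and locally bounded uniformly in $h$, yet the origin is unstable for every small $h$.

\section{Conclusions}
Under the standing assumptions and for short periods, the CLF-QCQP converges exponentially on the exact sampled-data system. For loaded systems with at least two outputs, it tolerates any fixed ratio of hold time to design period below two and no fixed ratio above two, and the CLF-QP lies on the unstable side. We have not decided the critical case $h=2\tau$. When zero-dynamics are present and $0<2\tau<h$, we proved instability but not almost everywhere failure of convergence. The effects of computational delay and input bounds on the margin also remain open.

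\section*{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $g(v)=2s\cdot v+\tau|v|^2-a$, which equals $2\eta\cdot\dot\eta+\tau|\dot\eta|^2+W$. The feedback linearizing controller with gain $K$ produces a value $\bar v$ that is linear in $\eta$. By the Lyapunov equation, for small $\tau$:
\begin{equation*}
g(\bar v)\le-(1/c-1)W+C\tau|\eta|^2\le-\kappa|\eta|^2,
\end{equation*}
where $\kappa>0$ if $c<1$, and $\kappa=0$ if $c=1$ and $\tau=0$. The feasible set is thus nonempty, closed, and convex, so the minimizer exists and is unique. It satisfies $|u|\le|G^\dagger(\bar v-b)|\le|u^*|+C|\xi|$, which gives the stated bounds on $u$ and $v$.

We have $r^2=|s+\tau\bar v|^2-\tau g(\bar v)\ge|s+\tau\bar v|^2+\kappa\tau|\eta|^2$. This gives both lower bounds on $r$, and $|a|\le C|\eta|^2$ gives the upper bound. For $\tau>0$ it follows that $\tau|v|\le r+|s|\le2r+C\tau|\eta|\le Cr$.

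The least input producing a given $v$ is $G^\dagger(v-b)$, with cost $(v-b)^\top M(v-b)$. Equation \eqref{eq:kkt} is stationarity for this cost subject to $g\le0$. A multiplier exists by Slater's condition if $\tau>0$ and $\eta\ne0$, and because $g$ is affine if $\tau=0$. If $\tau>0$ and $\eta=0$, only $v=0$ is feasible and \eqref{eq:tilt} is trivial. Otherwise, convexity of $g$ and $\mu g(v)=0$ give:
\begin{equation*}
(\ell-Mv)\cdot(v-\bar v)=\mu p\cdot(v-\bar v)\ge\tfrac12\mu\big(g(v)-g(\bar v)\big)\ge\tfrac12\kappa\mu|\eta|^2.
\end{equation*}
Hence $\ell\cdot v\ge v^\top Mv+\frac12\kappa\mu|\eta|^2-C|\eta|$. Since $M$ is uniformly positive definite, $v$ is bounded, and $|\ell-\ell_0|\le C|\xi|$, this proves \eqref{eq:tilt}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
The constraint and \eqref{eq:rate} give $2\xi\cdot f\le-2\lambda_*|\xi|^2$. Squaring \eqref{eq:step} then gives \eqref{eq:B}, and combining \eqref{eq:step} with \eqref{eq:tilt} gives \eqref{eq:T}. For $\xi\neq0$ we have $|\xi_+|\le(|\xi|^2+|\xi_+|^2)/(2|\xi|)$ and $|v|\le|\xi|+|v|^2/|\xi|$. For $\varepsilon\le1$, it follows that:
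\begin{equation*}
U_+-U\le-(\lambda_*-C\varepsilon-Ch)h|\xi|-\varepsilon\nu h\big(|v|^2+\kappa\mu|\eta|^2\big)+Ch^2\frac{|v|^2}{|\xi|},
\end{equation*}
with constants independent of $\varepsilon$. Choose $\varepsilon$ such that $\varepsilon|\ell_0|\le1/2$ and $\lambda_*-C\varepsilon>\lambda(1+\varepsilon|\ell_0|)$. As $U\le(1+\varepsilon|\ell_0|)|\xi|$, we obtain \eqref{eq:U} for small $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Constants in this proof do not depend on $\delta$. By \eqref{eq:r} and \eqref{eq:step}, we have $r\le C\tau$ and $|E|\le Ch|\xi|$. If $\eta=0$, then $v=0$ and $D=0$, and all claims follow. Assume $\eta\ne0$.

If $|v|>\delta_0$, then \eqref{eq:Dv} follows from $D\le2R\tau$. Otherwise \eqref{eq:implicit} gives $D\le2|s-re|\le2\tau|v|+2r|\mathbf n-e|$, which again proves \eqref{eq:Dv}.

Now let $D\le\delta\tau$, and write $v=\alpha e+\beta$ with $\beta=\Pi v$. Note that $0\le|s|-\sigma\le2D$. Since $|p|\le r$, we have $\tau\alpha\le r-\sigma\le2D+C\sqrt\tau|\xi|$. Then \eqref{eq:tilt} gives:
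\begin{equation}\label{eq:vsmall}
|v|^2\le C(\delta+\sqrt\tau).
\end{equation}
For small $\delta$ and $\tau$, equation \eqref{eq:implicit} therefore applies, the constraint is active, and $\mu^{-1}\le Cr\le C\tau$. Set $Z=|v|^2+|\xi|$.

Since $1-e\cdot\mathbf n=\frac12|\mathbf n-e|^2=O(Z)$, the component of \eqref{eq:implicit} along $e$ gives:
\begin{equation}\label{eq:alpha}
\alpha=(r-\sigma)/\tau+O(Z).
\end{equation}
Equality in \eqref{eq:con} reads $2p\cdot v=a+\tau|v|^2$, so $r\alpha=p\cdot v+r(e-\mathbf n)\cdot v=O(\tau Z)$. Apply $\Pi$ to \eqref{eq:kkt}, and use this bound together with $\Pi\ell=O(|\xi|)$:
\begin{equation*}
w+\tau\beta=\mu^{-1}\big(\Pi\ell-\Pi M\beta-\alpha\,\Pi Me\big)=-\mu^{-1}\Pi M\beta+O(\tau Z).
\end{equation*}
The operator $S=\tau I+\mu^{-1}\Pi M\Pi$ on $e^\perp$ is symmetric, with eigenvalues in $[\tau,C\tau]$. Thus:
\begin{equation}\label{eq:beta}
\beta=-S^{-1}w+O(Z).
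\end{equation}

We have $\big|r-|s|\big|=\tau|a|/(r+|s|)\le C\tau|\eta|^2/r$. Hence \eqref{eq:alpha} and \eqref{eq:beta} give $|v|\le C(D/\tau+|\eta|^2/r+Z)$. By \eqref{eq:vsmall}, the term $|v|^2$ in $Z$ can be absorbed on the left, leaving:
\begin{equation*}
|v|\le C\big(D/\tau+|\eta|^2/r+|\xi|\big).
\end{equation*}
The bounds $1/r\le C\mu$ and $|\eta|/r\le C/\sqrt\tau$ now give \eqref{eq:vD}. They also give $|\eta|^4/r^2\le C|\eta|^2/\tau\le C|\xi|$, and so:
\begin{equation}\label{eq:Z}
hZ\le C\delta xD+Ch|\xi|.
\end{equation}

By \eqref{eq:beta}, $w_+=(I-hS^{-1})w+O(hZ)$. The eigenvalues of $hS^{-1}$ lie in $[x/C,x]$, so $\|I-hS^{-1}\|\le\max\{1-x/C,\,x-1\}$. Because $x\le\rho<2$, this is at most $1-\nu x$. This is the only use of $\rho<2$, and it is not needed if $k=1$, where $w$ is always zero.

By \eqref{eq:alpha} and $r\ge|\sigma|-C\tau|\xi|$, we have $\sigma_+\ge\sigma+x(|\sigma|-\sigma)-ChZ$. Therefore:
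\begin{equation*}
\max\{-\sigma_+,0\}\le\max\{1-2x,0\}\max\{-\sigma,0\}+ChZ.
\end{equation*}
Here $\max\{1-2x,0\}\le1-\nu x$ provided $\nu\le\min\{2,1/\rho\}$. Adding the two estimates gives $D_+\le(1-\nu x)D+ChZ$. With \eqref{eq:Z} and small $\delta$, this proves \eqref{eq:Dplus} for $\nu_1=\nu/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
We take $\delta$ small and $h\le\delta^2$. Constants may depend on $\theta$, but not on $\delta$. For two states $\xi$ and $\xi'$, we write $\Delta\xi=\xi-\xi'$, and likewise for other quantities.

To prove (ii), we will find a closed set $\mathcal B'\subseteq\mathcal B$ such that every orbit that eventually remains in $\mathcal B$ eventually remains in $\mathcal B'$. Let $\Gamma$ be the Borel set of states whose entire orbit lies in $\mathcal B'$. We will then find $H>0$ such that, for distinct $\xi,\xi'\in\Gamma$, the cone condition:
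\begin{equation}\label{eq:cone}
|\Delta\sigma|+|\Delta y|\le H|\Delta w|,
\end{equation}
is preserved by $F$ and forces $|\Delta w|$ to grow by a fixed factor larger than one. Orbits in $\Gamma$ are bounded, so no two distinct points of $\Gamma$ can satisfy \eqref{eq:cone}. In particular, $\Gamma$ contains at most one point for each value of $(\sigma,y)$. As $w$ has dimension $k-1\ge1$, Fubini's theorem shows that $\Gamma$ is null.

\emph{The case $\theta=0$.} At the origin $u=0$, so $s_+=hb(0)+O(h^2)$. This proves (i).

For (ii), take $\mathcal B'=\mathcal B$ and $H=1$. On $\Gamma$ we have $|s_+-s|\le2\delta h$, so \eqref{eq:step} gives $|v|\le C\delta$. By \eqref{eq:implicit}, $s=r\mathbf n$ with $r=|s|>0$ and $\mathbf n=e+O(\delta)$, and $2s\cdot v=a$. Let $\xi,\xi'\in\Gamma$ satisfy \eqref{eq:cone}, and put $\hat r=r+r'\le2\delta h$. From $w=r\Pi\mathbf n$:
\begin{equation*}
|\Delta w|\le C\delta|\Delta\xi|+C\hat r\big(|\Delta\xi|+|\Delta v|\big).
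\end{equation*}
Since $|\Delta\xi|\le2|\Delta w|$, it follows that:
\begin{equation}\label{eq:gain}
|\Delta\xi|\le C\hat r|\Delta v|\le C\delta h|\Delta v|.
\end{equation}
Subtracting the two active constraints gives:
\begin{equation*}
(s+s')\cdot\Delta v=\Delta a-(v+v')\cdot\Delta s=O(\delta|\Delta\xi|)=O(\delta\hat r|\Delta v|).
\end{equation*}
As $s+s'=\hat r(e+O(\delta))$, we obtain $|e\cdot\Delta v|\le C\delta|\Delta v|$. Now \eqref{eq:step} and \eqref{eq:gain} give:
\begin{equation*}
|\Delta w_+|\ge(1-C\delta)h|\Delta v|,\qquad |\Delta\sigma_+|+|\Delta y_+|\le C\delta h|\Delta v|.
\end{equation*}
For small $\delta$, the cone is preserved, and $|\Delta w_+|\ge2|\Delta w|$ by \eqref{eq:gain}.

\emph{The case $\theta>0$.} Put $\rho=1/\theta>2$. On $\mathcal B$, \eqref{eq:r} gives $|v|\le C\delta$, so \eqref{eq:implicit} yields:
\begin{equation}\label{eq:hv}
hv=\rho(re-s)+\rho r(\mathbf n-e),\qquad \mathbf n-e=O(\delta).
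\end{equation}
The function $r$ is a norm in $\eta$ bounded by $C|\eta|$, so $|\Delta r|\le C|\Delta\xi|$. The difference of $r(\mathbf n-e)$ between two states of $\mathcal B$ is therefore $O(\delta|\Delta\xi|+\delta h|\Delta v|)$. It follows that $h|\Delta v|\le C|\Delta\xi|$, and by \eqref{eq:step}:
\begin{equation}\label{eq:diff}
\begin{aligned}
\Delta\sigma_+&=(1-\rho)\Delta\sigma+\rho\Delta r+O(\delta|\Delta\xi|),\\
\Delta w_+&=(1-\rho)\Delta w+O(\delta|\Delta\xi|),\\
\Delta y_+&=\Delta y+O(\delta|\Delta\xi|).
\end{aligned}
\end{equation}

For (i), take $\xi'=0$, which is an equilibrium, and note that $r=|s|+O(\delta|\xi|)$. If $\sigma\ge0$, then:
\begin{equation*}
|w|\le\sigma+\rho(|s|-\sigma)\le\sigma+\rho|w|.
\end{equation*}
Fix $H_0$ with $H_0+\rho<(\rho-1)H_0$. For small $\delta$, \eqref{eq:diff} shows that each step from $\mathcal B$ preserves the conditions $\sigma\ge0$ and $\sigma+|y|\le H_0|w|$, and under them multiplies $|w|$ by at least $\rho/2>1$. Every nonzero state satisfying these conditions therefore leaves $\mathcal B$.

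For (ii), let $\gamma=n$, so that $\xi=\eta$. By \eqref{eq:r}, we then have $|E|\le Chr$ and $|s|\le(1+C\delta)r$. For $\xi\in\mathcal B$, equation \eqref{eq:hv} gives:
\begin{equation*}
\sigma_+=r+(\rho-1)(r-\sigma)+O(\delta r)\ge r/2,\qquad r_+\le|s_+|+C\sqrt\tau|\eta_+|\le Cr.
\end{equation*}
Thus $\sigma_+\ge\nu_0r_+$, with $\nu_0>0$ independent of $\delta$ and $h$, and we may take $\mathcal B'=\mathcal B\cap\{\sigma\ge\nu_0r\}$. For distinct states in $\mathcal B'$ we have $r+r'>0$, and \eqref{eq:r} gives:
\begin{equation*}
\Delta r=\frac{(\sigma+\sigma')\Delta\sigma+(w+w')\cdot\Delta w+\tau\Delta a}{r+r'}=\chi\,\Delta\sigma+O(|\Delta w|)+O(\sqrt\tau|\Delta\xi|),
\end{equation*}
where $\chi=(\sigma+\sigma')/(r+r')\in[\nu_0,1+C\delta]$. Let $\omega=\max\{1,\rho-1-\rho\nu_0\}$, which is less than $\rho-1$. Then $|1-\rho+\rho\chi|\le\omega+C\delta$, and \eqref{eq:diff} gives a constant $C_2$ with:
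\begin{equation*}
|\Delta\sigma_+|+|\Delta y_+|\le\omega\big(|\Delta\sigma|+|\Delta y|\big)+C_2|\Delta w|+C\delta|\Delta\xi|.
\end{equation*}
Fix $H$ with $\omega H+C_2<(\rho-1)H$. Under \eqref{eq:cone} we have $|\Delta\xi|\le(H+1)|\Delta w|$. For small $\delta$, the cone is therefore preserved and $|\Delta w_+|\ge(\rho/2)|\Delta w|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nonsing}]
The input $u=0$ is feasible exactly when $\varphi(\xi)\triangleq2s\cdot b+\tau|b|^2-a\le0$. On this set $F$ agrees with the time-$h$ flow of the drift, which is a diffeomorphism. The subspace $\{\eta=0\}$ is null. It therefore suffices to consider the open set $\Omega=N_1\cap\{\varphi>0,\ \eta\ne0\}$.

Take orthonormal coordinates $(x_1,x')$ with $x_1=s\cdot b(0)/|b(0)|$, and let $N_1=\{|x_1|<R_1,\ |x'|<R_1\}$. For small fixed $R_1$ and all small $\tau$, we have $\partial\varphi/\partial x_1=2|b(0)|+O(R_1+\tau)>0$ on $N_1$. On the slice $x_1=R_1/2$, we have $\varphi\ge|b(0)|R_1-CR_1^2>0$. Every point of $N_1\cap\{\varphi>0\}$ is joined to this slice by a segment within that set, so the set is connected. Removing a subspace of codimension $\gamma\ge2$ leaves it connected. Hence $\Omega$ is connected.

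On $\Omega$ we have $v\ne b$, so \eqref{eq:kkt} gives $\mu>0$ and $p\ne0$. The equations $Mv+\mu(s+\tau v)=\ell$ and $2s\cdot v+\tau|v|^2=a$ have the following Jacobian in $(v,\mu)$:
\begin{equation*}
\begin{bmatrix}M+\mu\tau I&p\\2p^\top&0\end{bmatrix}.
\end{equation*}
It is invertible because $M+\mu\tau I$ is positive definite and $p\neq0$. By convexity, a solution with $\mu>0$ is the minimizer. The implicit function theorem then shows that $\mathbf k_\tau$, and hence $F$, is analytic on $\Omega$.

Apply the same theorem at $\xi^\circ=(R_1/2,0)$, with $\tau$ as a parameter near zero. The derivative of $\mathbf k_\tau$ at $\xi^\circ$ stays bounded as $\tau\to0$, so the Jacobian of $F$ there is $I+O(h)$. For small $h$, the Jacobian determinant of $F$ is thus an analytic function on the connected set $\Omega$ that is not identically zero, and its zero set is null. The rest of $\Omega$ is covered by countably many open sets on which $F$ is a diffeomorphism, and on each of these the preimage of a null set is null.
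\end{proof}

\end{document}
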